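# Gaussian approximation of the quadratic deviation of series density estimates, uniformly in the number of terms

Claude

*Autonomous unpublished manuscript*

**Summary.** — León proved that the quadratic deviation of an orthogonal series density estimate with a prescribed number $n=o(N^{1/3})$ of terms is asymptotically normal, under spectral and moment conditions. We approximate the deviations of all the estimates with at most $n$ terms at once, by means of one Gaussian sequence. Once the diagonal terms are removed, a Lindeberg condition at level $n$ suffices, for any orthonormal system and with no logarithmic loss. For the deviations themselves we obtain necessary and sufficient conditions, under two spectral assumptions that hold in León's setting when $n\to\infty$ and $n=o(N^2)$. Applications include data-dependent numbers of terms and the null distribution of the trigonometric adaptive Neyman statistic without cut-off.

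## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be independent observations with density $f$ on $\mathbb R^p$. Let $\mu=r\,dx$ be a probability measure with $f\in L^2(\mu)$, and let $\{\phi_j\}$ be a real orthonormal system in $L^2(\mu)$. Put $\alpha_j=\phi_jr$ and assume throughout that $E\alpha_j^2(X_1)<\infty$. The partial sums of $f$ and their estimates, due to Čencov [2], are

$$f_m=\sum_{j\le m}a_j\phi_j,\qquad \hat f_{m,N}=\sum_{j\le m}\hat a_j\phi_j,\qquad a_j=E\alpha_j(X_1),\quad \hat a_j=\frac1N\sum_k\alpha_j(X_k).$$

Let $\Gamma_m$ be the covariance matrix of $Y_{m,k}=(\alpha_j(X_k)-a_j)_{j\le m}$, and let $s_m=\|\Gamma_m\|_{HS}$ be its Hilbert–Schmidt norm. The quadratic deviation splits as

$$T_m=N\|\hat f_{m,N}-f_m\|^2=U_m+D_m,\qquad U_m=\frac1N\sum_{k\ne l}\langle Y_{m,k},Y_{m,l}\rangle,\quad D_m=\frac1N\sum_k\|Y_{m,k}\|^2 .$$

Write also $A_m=(E\alpha_i(X_1)\alpha_j(X_1))_{i,j\le m}$, $\Delta_m=m^{-1}\operatorname{tr}A_m$ and $\sigma_m^2=2m^{-1}\operatorname{tr}A_m^2$.

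By *León's setting* we mean that $f$, $\mu$ and the system are fixed, $\|fr\|_\infty<\infty$, and $\sigma_m^2\to\sigma^2>0$. In this setting, Theorem 3.2 of León [13] gives, for $n=n(N)\to\infty$,

$$n^{-1/2}T_n-n^{1/2}\Delta_n\Rightarrow N(0,\sigma^2),\tag{1.1}$$

provided that $E\|Y_{n,1}\|^3=o(N^{1/2})$. This hypothesis forces $n=o(N^{1/3})$.

The case of one prescribed $n$ has since been studied closely. Hall [11] and de Jong [5] proved central limit theorems for degenerate quadratic statistics. Robins, Li, Tchetgen Tchetgen and van der Vaart [17] reached $n=o(N^2)$ for U-statistics with Fourier, wavelet and spline kernels. Comparisons with the squared norm of a Gaussian vector were obtained in [20], [9] and, most recently, by Naumov, Samsonov, Spokoiny and Ulyanov [16]. Their Kolmogorov bound has order $E\|Y_{n,1}\|^4/(Ns_n^2)$ unless four eigenvalues dominate the spectrum.

These results do not apply when the data choose the number of terms, or when a test maximizes over it. The closest work on this problem treats general families of U-statistics. Imai and Koike [12] obtain Gaussian approximations at the cost of powers of the logarithm of the size of the family, and Cai and Hu [1] approximate maxima by those of a Gaussian chaos. Maillard [15] approximates the hold-out criterion near the optimal $m$, for the cosine system and regularly decreasing coefficients. The functional theorems of [7] concern the sample size.

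Our purpose is to approximate the whole sequence $(T_m)_{m\le n}$. Let $(Z_j)$ be a centered Gaussian sequence with the covariances of $(\alpha_j(X_1))$, and put

$$Q_m=\sum_{j\le m}(Z_j^2-EZ_j^2).$$

A *coupling* is a construction of the sample and of $(Z_j)$ on one probability space. Suppose $s_n>0$ and consider the conditions

$$E\big[\|Y_{n,1}\|^2;\ \|Y_{n,1}\|^2>\eta Ns_n\big]=o(s_n)\quad\text{for every }\eta>0,\tag{L}$$

$$\max_{m\le n}|D_m-ED_m|=o_P(s_n).\tag{D}$$

We prove that (L) alone yields couplings with

$$\max_{m\le n}|U_m-Q_m|=o_P(s_n).\tag{1.2}$$

No boundedness of $f$ and no spectral condition is needed. If (D) also holds, it follows that

$$\max_{m\le n}\Big|N\|\hat f_{m,N}-f_m\|^2-\sum_{j\le m}Z_j^2\Big|=o_P(s_n).\tag{1.3}$$

In León's setting, the condition $E\|Y_{n,1}\|^3=o(N^{1/2}n^{3/4})$ implies both (L) and (D). Thus his hypothesis is weakened and his conclusion strengthened. In the same setting, when $n\to\infty$ and $n=o(N^2)$, conditions (L) and (D) are necessary for (1.3), and (1.1) by itself implies (1.2).

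The main step is a maximal inequality free of the dimension, proved in Section 2. Section 3 derives from it a coupling inequality with an absolute constant, valid at several scales simultaneously. We have not optimized its exponent; for a single level, [16] gives a better rate under its assumptions. Sections 4 and 5 contain applications.

## 2. GAUSSIAN VARIABLES AND A MAXIMAL INEQUALITY

The letter $C$ denotes absolute constants. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $\|\Sigma\|$ for the operator norm of a matrix. Intervals $I=(t,t']$ are intervals of integers in $\{1,\dots,n\}$. The projection on the coordinates in $I$ is $P_I$, and $P_m=P_{(0,m]}$.

A *clock* is a measure $w$ on $\{1,\dots,n\}$ of mass at most 1. Let $\lambda$ be *dyadic*, that is, $\lambda\in\{1,\frac12,\frac14,\dots\}$. For $1\le i\le\lambda^{-2}$, let $t_i$ be the least $m$ with $w(0,m]\ge i\lambda^2$, or $0$ if there is none. These points and $0$ form the grid $G_\lambda$. It has at most $2\lambda^{-2}$ points, it grows as $\lambda$ decreases, and

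$$I\cap G_\lambda=\emptyset\quad\Longrightarrow\quad w(I)\le\lambda^2.\tag{2.1}$$

Let $\pi_\lambda m$ be the largest point of $G_\lambda$ not exceeding $m$. The first lemma is Kolmogorov's chaining argument.

**Lemma 2.1.** — *If $V_0=0$ and $\|V_{t'}-V_t\|_4\le K\,w(t,t']^{1/2}$ for all $t<t'$, then*

$$\big\|\max_m|V_m-V_{\pi_\lambda m}|\big\|_4\le CK\lambda^{1/2},\qquad \big\|\max_m|V_m|\big\|_4\le CK.$$

*Proof.* — By (2.1), the maximum of $|V_t-V_{\pi_\lambda t}|$ over $t\in G_{\lambda/2}$ has $L^4$ norm at most $K\lambda(8\lambda^{-2})^{1/4}$. Sum this bound over $\lambda,\lambda/2,\dots$, noting that $V_{\pi_\lambda m}\to V_m$ in $L^4$ as $\lambda\to0$. For the second inequality take $\lambda=1$. ∎

Let $\tau\ge s_n$ be positive and put $\Sigma=\Gamma_n/\tau$. The weights $w\{j\}=\sum_i\Sigma_{ij}^2$ define the *clock of $\Sigma$*. It satisfies

$$\|P_I\Sigma P_I\|_{HS}^2\le w(I)\quad\text{for every interval }I.\tag{2.2}$$

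The increment of $Q$ over $I$ is a linear combination of independent centered $\chi_1^2$ variables, whose coefficients are the eigenvalues of $P_I\Gamma_nP_I$. Its $L^4$ norm is therefore at most $C\|P_I\Gamma_nP_I\|_{HS}$, and Lemma 2.1 gives

$$\big\|\max_{m\le n}|Q_m-Q_{\pi_\lambda m}|\big\|_4\le C\tau\lambda^{1/2},\qquad\big\|\max_{m\le n}|Q_m|\big\|_4\le C\tau.\tag{2.3}$$

This argument fails for $U_m$, whose short increments may behave like Poisson variables. Second moments alone, used as in the Rademacher–Menshov inequality, cost a factor $\log n$. We avoid this factor with two more lemmas. The first is the case of exponent 4 of Macaev's theorem on triangular truncation (see [10]), proved by Cotlar's squaring device.

**Lemma 2.2.** — *Let $\nu$ be a finite measure on the unit ball of $\mathbb R^n$, and let $t(x)\in\{0,\dots,n\}$ be measurable. Put $\Sigma=\int x\otimes x\,d\nu$ and $\Sigma^t=\int P_{t(x)}x\otimes P_{t(x)}x\,d\nu$. Then $\|\Sigma^t\|_{HS}\le2\|\Sigma\|_{HS}$.*

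*Proof.* — The number $\langle P_{t(x)}x,P_{t(y)}y\rangle$ equals either $\langle P_{t(x)}x,y\rangle$ or $\langle x,P_{t(y)}y\rangle$. Squaring and integrating, we get

$$\|\Sigma^t\|_{HS}^2\le2\operatorname{tr}(\Sigma^t\Sigma)\le2\|\Sigma^t\|_{HS}\|\Sigma\|_{HS}.\qquad∎$$

**Lemma 2.3.** — *Let $\xi_1,\dots,\xi_N$ be i.i.d., and let $\nu$ be $N$ times their law. Suppose that $0\le F\le1$ and that, for all $x$,*

$$\int F(x,y)\,\nu(dy)\le1,\qquad\int F(y,x)\,\nu(dy)\le1,\qquad\iint F\,d\nu\,d\nu\le1.$$

*If $J$ is a set of at most four indices, then, whatever values are given to $(\xi_k)_{k\in J}$,*

$$E\Big[\Big(\sum_{k\ne l}F(\xi_k,\xi_l)\Big)^{12}\ \Big|\ \xi_k,\ k\in J\Big]\le C.$$

*Proof.* — Each term in the expansion of the power corresponds to a directed multigraph with 12 edges. Call its vertices outside $J$ free. Up to a renaming of the free vertices, the number of multigraphs is bounded. The terms belonging to one of them contribute at most the integral of the product over its edges, taken with respect to $\nu$ in each free variable.

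Since $F\le1$, deleting edges can only increase this integral. Keep a forest that covers the free vertices and in which every tree has at least one edge and at most one vertex of $J$. Integrate the free leaves one after another, using the double integral for the last edge of a tree that does not meet $J$. Each step gives a factor at most 1. ∎

**Theorem 2.4.** — *Let $\xi_1,\dots,\xi_N$ be i.i.d. centered vectors in $\mathbb R^n$ with $\|\xi_k\|\le\lambda_0$, where $\lambda_0$ is dyadic. Suppose that $\Sigma=N\operatorname{Cov}\xi_1$ satisfies (2.2) for some clock $w$. Then $V_m=\sum_{k\ne l}\langle P_m\xi_k,\xi_l\rangle$ satisfies*

$$\big\|\max_m|V_m-V_{\pi_{\lambda_0}m}|\big\|_4\le C\lambda_0^{1/2},\qquad\big\|\max_m|V_m|\big\|_4\le C.$$

*Proof.* — We chain along random grids whose points are each determined by few observations. This recalls the sample compression argument of [14].

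*a) Symmetrization.* Let $\xi_k^*$ be independent copies of the $\xi_k$, and build $\tilde V$ from the vectors $(\xi_k-\xi_k^*)/2$. These vectors satisfy the same hypotheses, and $V=4E[\tilde V\mid\xi]$. By Jensen's inequality we may assume that the $\xi_k$ are symmetric. We may then redefine

$$V_m=\sum_{k\ne l}\varepsilon_k\varepsilon_l\langle P_m\xi_k,\xi_l\rangle,$$

where the $\varepsilon_k$ are independent random signs, independent of $\xi$. Let $\nu$ be $N$ times the law of $\xi_1$. Below, $x$ and $y$ range over the unit ball. Note that $\|\Sigma\|\le\|\Sigma\|_{HS}\le1$.

*b) Random grids.* Call an interval $I$ *$\lambda$-small* if

$$w(I)\le\lambda^2,\qquad\|\Sigma^{1/2}P_I\xi_k\|\le4\lambda\ \text{ for all }k,\qquad|\langle P_I\xi_k,\xi_l\rangle|\le4\lambda\ \text{ for all }k\ne l.$$

Fix a dyadic $\lambda<\lambda_0$ and put $q=\lambda^{-2}$. Let $t_1(x),\dots,t_q(x)$ be the grid points of the clock with weights $x_j^2$, and let $x^i=P_{t_i(x)}x$. Define

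$$b(x,y)=\sum_{i\le q}\langle x^i,y\rangle^2,\qquad\bar b(x)=\int b(x,y)\,\nu(dy)=\sum_{i\le q}\|\Sigma^{1/2}x^i\|^2,$$

$$H_k=\bar b(\xi_k)+\sum_{l\ne k}b(\xi_k,\xi_l).$$

Clearly $b\le q$ and $\bar b\le q$. By Lemma 2.2,

$$\int b(x,y)\,\nu(dx)=\sum_i\langle\Sigma^{t_i}y,y\rangle\le2q,\qquad\int\bar b\,d\nu=\sum_i\operatorname{tr}(\Sigma^{t_i}\Sigma)\le2q.$$

Hence $E(\sum_k\bar b(\xi_k))^2\le6q^2$, and Lemma 2.3 applies to $b/(2q)$. Consequently

$$E\Big(\sum_kH_k\Big)^2\le Cq^2.\tag{2.4}$$

Set

$$\mathcal G_{\lambda_0}=G_{\lambda_0},\qquad\mathcal G_\lambda=G_\lambda\cup\{t_i(\xi_k):\ i\le q,\ H_k>\lambda^2\}\quad(\lambda<\lambda_0).$$

As $\lambda$ decreases, the grids of all the clocks grow, and so do the $H_k$. Thus the sets $\mathcal G_\lambda$ are nested.

We claim that every interval $I$ disjoint from $\mathcal G_\lambda$ is $\lambda$-small. For $\lambda=\lambda_0$ this follows from (2.1) and $\|\xi_k\|\le\lambda_0$. For $\lambda<\lambda_0$, (2.1) again gives $w(I)\le\lambda^2$, and for each $k$ there are two cases.

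- If $H_k>\lambda^2$, then $\|P_I\xi_k\|\le\lambda$ by (2.1), which gives the two remaining bounds.
- If $H_k\le\lambda^2$, then $\|\Sigma^{1/2}\xi_k^i\|\le\lambda$ and $|\langle\xi_k^i,\xi_l\rangle|\le\lambda$ for all $i$ and all $l\ne k$. Each $P_m\xi_k$ is within distance $\lambda$ of $0$ or of some $\xi_k^i$. Hence $\|\Sigma^{1/2}P_m\xi_k\|\le2\lambda$ and $|\langle P_m\xi_k,\xi_l\rangle|\le2\lambda$ for all $m$. Taking differences proves the claim.

Let $m_\lambda$ be the largest point of $\mathcal G_\lambda$ not exceeding $m$. By the claim, $V_{m_\lambda}\to V_m$ as $\lambda\to0$, and $(m_{2\lambda},m_\lambda]$ is $2\lambda$-small. Therefore

$$\max_m|V_m-V_{\pi_{\lambda_0}m}|\le\sum_{\lambda<\lambda_0}M_\lambda,\tag{2.5}$$

where $M_\lambda$ is the maximum of $|V_{t'}-V_t|$ over the $2\lambda$-small intervals $(t,t']$ with $t,t'\in\mathcal G_\lambda$.

*c) Estimate of $M_\lambda$.* For a deterministic interval $I$, put

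$$F_I(x,y)=(8\lambda)^{-2}\langle P_Ix,y\rangle^2$$

if $w(I)\le4\lambda^2$ and the three numbers $|\langle P_Ix,y\rangle|$, $\|\Sigma^{1/2}P_Ix\|$, $\|\Sigma^{1/2}P_Iy\|$ are at most $8\lambda$. Otherwise put $F_I(x,y)=0$. We have

$$\int\langle P_Ix,y\rangle^2\nu(dy)=\|\Sigma^{1/2}P_Ix\|^2,\qquad\iint\langle P_Ix,y\rangle^2\,d\nu\,d\nu=\|P_I\Sigma P_I\|_{HS}^2\le w(I).$$

So every $F_I$ satisfies the hypotheses of Lemma 2.3.

Let $R(t,t')=\sum_{k\ne l}F_{(t,t']}(\xi_k,\xi_l)$, with $R=0$ if $t\ge t'$. Bonami's inequality ([6], Chapter 3) states that $E|\sum_{k\ne l}c_{kl}\varepsilon_k\varepsilon_l|^{24}\le C(\sum c_{kl}^2)^{12}$. It gives

$$E[M_\lambda^{24}\mid\xi]\le C\lambda^{24}\sum_{t,t'\in\mathcal G_\lambda}R(t,t')^{12}.$$

The counting measure of $\mathcal G_\lambda$ is dominated by

$$\kappa=\sum_{t\in G_\lambda}\delta_t+q\sum_k\sum_{i\le q}H_k\,\delta_{t_i(\xi_k)}.$$

Expanding $H_k$ writes $\kappa$ as a sum of point masses over a deterministic index set. The position and the weight of each depend on at most two of the $\xi_k$. For each pair of these point masses, condition on the at most four vectors involved and apply Lemma 2.3. Together with (2.4), this gives

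$$E\iint R^{12}\,d\kappa\,d\kappa\le C\,E\Big(2q+q^2\sum_kH_k\Big)^2\le Cq^6=C\lambda^{-12}.$$

Thus $\|M_\lambda\|_{24}\le C\lambda^{1/2}$, and (2.5) yields the first inequality.

For the second, repeat the proof with $\lambda_0=1$ and $\mathcal G_1=\{0\}$. This is allowed because every interval is 1-small. ∎

Rescaling the second inequality, we obtain

$$\big\|\max_{m\le n}|U_m|\big\|_4\le C\big(s_n+N^{-1}\operatorname{ess\,sup}\|Y_{n,1}\|^2\big).\tag{2.6}$$

## 3. MAIN THEOREMS

We begin with an inequality for fixed $N$.

**Theorem 3.1.** — *Let $\mathcal N$ be a finite set of positive integers. For each $n\in\mathcal N$, let $\tau_n\ge s_n$ and $\delta_n$ be positive numbers such that*

$$E\big[\|Y_{n,1}\|^2;\ \|Y_{n,1}\|^2>\delta_n^2N\tau_n\big]\le\delta_n^3\tau_n.\tag{3.1}$$

*Then there is a coupling for which*

$$P\Big(\max_{m\le n}|U_m-Q_m|>\delta_n^{1/21}\tau_n\ \text{ for some }n\in\mathcal N\Big)\le C\sum_{n\in\mathcal N}\delta_n^{1/21}.$$

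*Proof.* — We may assume that $\sum\delta_n^{1/21}\le\frac12$. Choose dyadic numbers $\lambda_n\in[\delta_n^{1/7},2\delta_n^{1/7})$. In steps a) and b) we fix $n$ and usually omit it from the notation.

*a) Truncation.* Put $\xi_k=Y_{n,k}/\sqrt{N\tau}$ and $\Sigma=\Gamma_n/\tau$, and use the clock of $\Sigma$. Define

$$v=E[\xi_1;\|\xi_1\|\le\delta],\qquad\xi_k'=\xi_k1_{\{\|\xi_k\|\le\delta\}}-v,\qquad\Omega_n=\{\max_k\|\xi_k\|\le\delta\}.$$

Condition (3.1) reads $NE[\|\xi_1\|^2;\|\xi_1\|>\delta]\le\delta^3$. Since $E\xi_1=0$, it follows that

$$P(\Omega_n^c)\le\delta,\qquad N\|v\|\le\delta^2,\qquad NE\|\xi_1-\xi_1'\|^2\le\delta^3.$$

Also $\|\xi_k'\|\le2\delta\le\lambda$ and $N\operatorname{Cov}\xi_1'\le\Sigma$. The Hilbert–Schmidt norm is monotone on positive semidefinite matrices, so Theorem 2.4 applies to $V_m=\sum_{k\ne l}\langle P_m\xi'_k,\xi'_l\rangle$:

$$\big\|\max_m|V_m-V_{\pi_\lambda m}|\big\|_4\le C\lambda^{1/2}.\tag{3.2}$$

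Let $R$ be a sum of at most $N$ independent vectors, each distributed as $\xi_1'$ or centered Gaussian with the same covariance. For every $u$,

$$E\langle u,R\rangle^4\le3\langle\Sigma u,u\rangle^2+4\delta^2\|u\|^2\langle\Sigma u,u\rangle\le4\|u\|^2\langle\Sigma u,u\rangle.\tag{3.3}$$

On $\Omega_n$ we have $\xi_k=\xi_k'+v$, so that

$$U_m/\tau-V_m=2(N-1)\Big\langle P_mv,\sum_k\xi_k'\Big\rangle+N(N-1)\|P_mv\|^2.$$

Apply (3.3) and Lemma 2.1 with the clock proportional to $(v_j^2)$. We obtain

$$\big\|1_{\Omega_n}\max_m|U_m/\tau-V_m|\big\|_4\le C\delta^2.\tag{3.4}$$

*b) Gaussian counterparts.* Let $n^*=\max\mathcal N$. Take independent centered Gaussian blocks $(Z^{(k)},(\gamma'_{n,k})_{n\in\mathcal N})$, $k\le N$, each with the covariance of $(Y_{n^*,1},(\xi'_{n,1})_{n\in\mathcal N})$. Put

$$(Z_j)_{j\le n^*}=N^{-1/2}\sum_kZ^{(k)},\qquad\gamma_k=\frac{P_nZ^{(k)}}{\sqrt{N\tau}},\qquad W_m=\sum_{k\ne l}\langle P_m\gamma'_k,\gamma'_l\rangle.$$

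Then

$$Q_m/\tau-W_m=\sum_{k\ne l}\langle P_m(\gamma_k-\gamma_k'),\gamma_l+\gamma_l'\rangle+\sum_k\big(\|P_m\gamma_k\|^2-E\|P_m\gamma_k\|^2\big).$$

The first sum has second moment at most $8\delta^3$, because $NE\|\gamma_1-\gamma_1'\|^2\le\delta^3$ and $N\operatorname{Cov}(\gamma_1+\gamma_1')\le4\Sigma$. The second has variance at most

$$2\|\Sigma\|_{HS}^2/N\le2\operatorname{tr}\Sigma/N=2E\|\xi_1\|^2\le4\delta^2.$$

Hence

$$\big\|\max_{m\in G_\lambda}|Q_m/\tau-W_m|\big\|_2\le C\delta/\lambda\le C\lambda^{1/2}.\tag{3.5}$$

*c) Coupling on the grids.* We combine Lindeberg's replacement method, as used for multilinear forms by Rotar' [18], with smoothing in the manner of Yurinskii [21].

Let $\mathbf V$ be the vector of all the $V_m/\lambda_n$, where $n\in\mathcal N$ and $m$ runs through the grid attached to $n$. Define $\mathbf W$ in the same way, and let $\mathbf g$ be an independent standard Gaussian vector of the same dimension. For a Borel set $B$, put $\varphi(x)=P(x+\mathbf g\in B)$. Differentiating the Gaussian density in the direction $h$ shows that $|\varphi'''(x)[h,h,h]|\le C\|h\|^3$, in any dimension.

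Replace the blocks $(\xi'_{n,k})_n$ by $(\gamma'_{n,k})_n$, one $k$ at a time. At the $k$-th step, the vector depends on the $k$-th block only through an additive term $\mathbf h$ with coordinates

$$h_{n,m}=2\lambda_n^{-1}\langle P_m\xi'_{n,k},R_n\rangle.$$

Here $R_n$, the sum of the other $N-1$ vectors at level $n$, is as in (3.3). Given the other blocks, the replacement preserves the first two moments of $\mathbf h$.

By (3.3) and the Cauchy–Schwarz inequality, $E|\langle u,R_n\rangle|^3\le2\|u\|\langle\Sigma u,u\rangle$. Therefore

$$E|\langle P_m\xi'_{n,k},R_n\rangle|^3\le4\delta_n\|P_m\Sigma P_m\|_{HS}^2/N\le4\delta_n/N.$$

With $\gamma'_{n,k}$ in place of $\xi'_{n,k}$, this moment is at most doubled. Indeed, given $R_n$, the new variable is normal and has the same variance as the old one. In both cases, Minkowski's inequality gives

$$(E\|\mathbf h\|^3)^{1/3}\le\Big(\sum_{n,m}\|h_{n,m}\|_3^2\Big)^{1/2}\le CN^{-1/3}\sum_n\lambda_n^{-2}\delta_n^{1/3}\le CN^{-1/3}\sum_n\delta_n^{1/21}.$$

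By Taylor's formula, the total variation distance between the laws of $\mathbf V+\mathbf g$ and $\mathbf W+\mathbf g$ is at most $C(\sum\delta_n^{1/21})^3$.

Take a maximal coupling of these two laws and extend it by regular conditional distributions. This realizes the sample, the Gaussian blocks and two standard Gaussian vectors $\mathbf g,\mathbf g'$ on one space. The equality $\mathbf V+\mathbf g=\mathbf W+\mathbf g'$ fails with probability at most $C(\sum\delta_n^{1/21})^3$. When it holds, we have for each $n$

$$\max_{m\in G_\lambda}|V_m-W_m|\le\lambda\max_{m\in G_\lambda}\big(|g_{n,m}|+|g'_{n,m}|\big),\tag{3.6}$$

and the right side has $L^4$ norm at most $C\lambda^{1/2}$.

*d) Conclusion.* Combine (3.4), (3.2), (3.6), (3.5) and (2.3). On the intersection of $\Omega_n$ with the event of equality, $\max_{m\le n}|U_m-Q_m|/\tau_n$ is bounded by a variable of $L^2$ norm at most $C\delta_n^{1/14}$. This variable exceeds $\delta_n^{1/21}$ with probability at most $C\delta_n^{1/7-2/21}=C\delta_n^{1/21}$. Summing over $n$ ends the proof. ∎

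We can now state the principal result.

**Theorem 3.2.** — *Let $N\to\infty$ and $n=n(N)$, with $s_n>0$. The density, the measure $\mu$ and the system may depend on $N$.*

*(i) Under (L) there are couplings satisfying (1.2). If (D) also holds, they satisfy (1.3).*

*(ii) Both (L) and (D) hold if $E\|Y_{n,1}\|^{2q}=o(N^{q-1}s_n^q)$ for some fixed $q\in(1,2]$.*

*(iii) Assume that*

$$\|\Gamma_n\|=o(s_n),\qquad\operatorname{tr}\Gamma_n=o(Ns_n).\tag{3.7}$$

*If $(T_n-ET_n)/s_n\Rightarrow N(0,2)$, then (L) holds. Couplings satisfying (1.3) exist if and only if (L) and (D) hold.*

*Proof.* — (i) Under (L), condition (3.1) holds with $\tau_n=s_n$ and some $\delta_n\to0$. Apply Theorem 3.1 with $\mathcal N=\{n\}$, and note that $ED_m=\operatorname{tr}\Gamma_m=\sum_{j\le m}EZ_j^2$.

For the other parts, put $\xi_k=Y_{n,k}/\sqrt{Ns_n}$, $\zeta_k=\|\xi_k\|^2$ and $d_m=(D_m-ED_m)/s_n$. Condition (L) says that $NE[\zeta_1;\zeta_1>\eta]\to0$ for every $\eta>0$.

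(ii) The hypothesis is $NE\zeta_1^q\to0$, which implies (L). To prove (D), symmetrize and apply Lemma 2.1 to $\sum_k\varepsilon_k\|P_m\xi_k\|^2$, conditionally on the sample. Use the clock proportional to $\sum_k\zeta_k\|P_I\xi_k\|^2$; this sum dominates $\sum_k\|P_I\xi_k\|^4$. We get

$$E\max_m|d_m|\le CE\Big(\sum_k\zeta_k^2\Big)^{1/2}\le C(NE\zeta_1^q)^{1/q}\to0.$$

(iii) We shall use the following fact twice. If sums of independent, uniformly bounded variables are tight after subtraction of constants, then their variances are bounded. Otherwise the central limit theorem along a subsequence would contradict tightness. Their centered fourth moments are then bounded too.

Suppose that $\Theta=(T_n-ET_n)/s_n\Rightarrow N(0,2)$. By (3.7), $\beta=\|\Gamma_n\|/s_n\to0$ and $E\zeta_1\to0$. Fix $\eta>0$.

*First, $NP(\zeta_1>\eta)\to0$.* Suppose not. Since the law of $X_1$ has no atoms, there are a constant $c>0$ and, along a subsequence, sets $B$ such that $P(X_1\in B)=c/N$ and $\zeta_1>\eta$ on $\{X_1\in B\}$. Fix an integer $\ell\ge1$ and put $S=\sum_{k>\ell}\xi_k$. Then

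$$\Theta=\Theta_0+\sum_{k\le\ell}\big(\zeta_k+\langle\xi_k,R_k\rangle\big),\qquad\Theta_0=\|S\|^2-NE\zeta_1,\quad R_k=2S+\sum_{l\le\ell,\ l\ne k}\xi_l.$$

Since $E\langle\xi_k,R_k\rangle^2\le4\beta E\zeta_1$, we have $\Theta_0\Rightarrow N(0,2)$.

Now condition on $X_1,\dots,X_\ell\in B$. This does not change the law of $\Theta_0$. For $l\le\ell$, the conditional second moment of $\langle u,\xi_l\rangle$ is at most $\beta\|u\|^2/c$. Hence that of $\langle\xi_k,R_k\rangle/\zeta_k$ is $O(\beta)$. It follows that

$$\liminf P(\Theta>\ell\eta/2\mid X_1,\dots,X_\ell\in B)\ge\tfrac12.$$

Let $M$ be the number of observations in $B$. Then $E\binom M\ell^2\le E4^M\le e^{3c}$. By symmetry and the Cauchy–Schwarz inequality,

$$\frac{c^\ell}{2\,\ell!}\le\liminf E\Big[\binom M\ell;\ \Theta>\ell\eta/2\Big]\le e^{3c/2}e^{-\ell^2\eta^2/32}.$$

This is false for large $\ell$.

*Second, (L) holds.* Put $D'=\sum_k\zeta_k1_{\{\zeta_k\le\eta\}}$ and $\rho=NE[\zeta_1;\zeta_1>\eta]$. With probability tending to 1,

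$$\Theta=U_n/s_n+(D'-ED')-\rho.$$

Since $EU_n^2\le2s_n^2$, the fact above shows that $\operatorname{Var}D'$ is bounded. By tightness, so is $\rho$. The right side is thus bounded in $L^2$ and converges in law to $N(0,2)$. Its mean $-\rho$ therefore tends to 0.

*Third, (1.3) implies (L) and (D).* By (3.7) and Lyapunov's theorem, $Q_n/s_n\Rightarrow N(0,2)$. So (1.3) gives $\Theta\Rightarrow N(0,2)$, and hence (L). By (i) and (1.3), each of the processes $U/s_n$ and $U/s_n+d$ can be coupled with $Q/s_n$ with uniform error $o_P(1)$. From (2.3) we deduce, for every $\epsilon>0$,

$$\lim_{\lambda\to0}\limsup_NP\big(\max_m|d_m-d_{\pi_\lambda m}|>\epsilon\big)=0.$$

The grid $G_\lambda$ is deterministic and has at most $2\lambda^{-2}$ points. It therefore suffices to prove that $d_m\to0$ in probability for every deterministic sequence $m=m(N)\le n$.

Let $d'_m$ be the centered sum of the variables $\|P_m\xi_k\|^21_{\{\zeta_k\le1\}}$. By (L), $d_m-d'_m\to0$ in $L^1$. Thus $d'_m$ is tight, and so it is bounded in $L^4$.

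Given any subsequence, pass to a further one along which $Q_m/s_n$ converges in law. Its second moment converges to that of the limit, by (2.3). Both $U_m/s_n$ and $U_m/s_n+d'_m$ have this same limit law. Since $EU_m^2=(1-N^{-1})EQ_m^2$, the squares $(U_m/s_n)^2$ are uniformly integrable. The same is then true of $(U_m/s_n+d'_m)^2$. Finally, $U_m$ is uncorrelated with any function of a single observation, so

$$E(d_m')^2=E(U_m/s_n+d'_m)^2-E(U_m/s_n)^2\to0.\qquad∎$$

**Remark.** — With $q=2$, the hypothesis of (ii) says that the ratio $E\|Y_{n,1}\|^4/(Ns_n^2)$ of [16] tends to 0. So the condition that makes their bound vanish at one level already gives the approximation at all levels.

In León's setting, $\langle A_mu,u\rangle=\int(\sum u_j\phi_j)^2fr\,d\mu\le\|fr\|_\infty\|u\|^2$. Moreover $A_m-\Gamma_m=(a_ia_j)$ is positive semidefinite with trace at most $\|f\|^2$. Hence

$$\|\Gamma_m\|\le\|fr\|_\infty,\qquad s_m^2\sim\sigma^2m/2,\qquad\operatorname{tr}\Gamma_m=m\Delta_m+O(1).\tag{3.8}$$

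In particular (3.7) holds when $n\to\infty$ and $n=o(N^2)$. Theorem 3.2, with $q=3/2$ in (ii), now gives the assertions of the introduction.

**Corollary 3.3.** — *In León's setting, let $n\to\infty$ and assume (L) and (D); for instance, assume $E\|Y_{n,1}\|^3=o(N^{1/2}n^{3/4})$. Let $\hat n\in\{1,\dots,n\}$ be any function of the sample such that $\hat n/n$ tends in probability to a constant $c>0$. Then*

$$\frac N{\hat n^{1/2}}\|\hat f_{\hat n,N}-f_{\hat n}\|^2-\hat n^{1/2}\Delta_{\hat n}\Rightarrow N(0,\sigma^2).$$

*If also $\|f_{\hat n}-f\|^2=o_P(n^{1/2}/N)$, then $f_{\hat n}$ may be replaced by $f$.*

*Proof.* — By (1.3) and (3.8), the statistic equals $\hat n^{-1/2}Q_{\hat n}+o_P(1)$. Put $m_0=\lfloor cn\rfloor$. Since $\|Q_{t'}-Q_t\|_4\le C\|fr\|_\infty|t'-t|^{1/2}$, Lemma 2.1 shows that the maximum of $|Q_m-Q_{m_0}|$ over $|m-m_0|\le\epsilon n$ has $L^4$ norm at most $C\|fr\|_\infty\sqrt{\epsilon n}$. Hence $Q_{\hat n}-Q_{m_0}=o_P(\sqrt n)$. Lyapunov's theorem gives $Q_{m_0}/\sqrt{m_0}\Rightarrow N(0,\sigma^2)$. The last assertion follows from Pythagoras' theorem. ∎

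Using several scales in Theorem 3.1 gives an analogue of the weighted approximations of the empirical process in [3].

**Corollary 3.4.** — *Suppose that $s_m\le K\sqrt m$ and $\|Y_{m,1}\|^2\le Km$ a.s. for every $m$. For all $n$ and $N$ there is a coupling such that, with probability at least $1-C(n/N^2)^{1/84}$,*

$$|U_m-Q_m|\le2K\sqrt m\,(m/N^2)^{1/84}\quad\text{for all }m\le n.$$

*Proof.* — Let $\mathcal N$ consist of the powers $n'$ of 2 with $1\le n'<2n$. Take $\tau_{n'}=K\sqrt{n'}$ and $\delta_{n'}=(n'/N^2)^{1/4}$. The left side of (3.1) vanishes, and the sum in Theorem 3.1 is geometric. For a given $m$, use the $n'\in[m,2m)$. ∎

**Remark.** — The range $n=o(N^2)$ cannot be enlarged. Take the Haar system with $f=r=1$ on $[0,1]$, which satisfies the hypotheses, and let $n\to\infty$ through powers of 2. Then $D_n$ is constant and $T_n=(n/N)\sum_iN_i^2-N$, where the $N_i$ are the cell counts. The values of $U_n/\sqrt n$ are thus at least $\sqrt n/N$ apart, while $Q_n/\sqrt n$ is asymptotically normal. So $U_n-Q_n=o_P(\sqrt n)$ requires $n=o(N^2)$.

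## 4. EXAMPLES AND APPLICATIONS

**a) Trigonometric system.** Take $r=1$ on $[0,1]^p$ and any square integrable density $f$ on this cube, bounded or not. List first the constant, and then the pairs $\sqrt2\cos2\pi\langle z,x\rangle$, $\sqrt2\sin2\pi\langle z,x\rangle$, one for each $\pm z\in\mathbb Z^p\setminus\{0\}$, in order of increasing $|z|_\infty$.

For $n=(2\ell+1)^p$, the matrix $A_n$ is unitarily equivalent to the Toeplitz matrix of the Fourier coefficients $c_z$ of $f$. Hence

$$\frac1n\|A_n\|_{HS}^2=\sum_z|c_z|^2\prod_{i\le p}\Big(1-\frac{|z_i|}{2\ell+1}\Big)_+\ \uparrow\ \|f\|^2.$$

Applied to $f1_{\{f>M\}}$, the same formula gives $\|A_n\|\le M+\sqrt n\,\|f1_{\{f>M\}}\|$. Both norms of $A_n$ increase with $n$. So $s_n^2\sim n\|f\|^2$ and $\|\Gamma_n\|=o(s_n)$ along all integers.

Since $|\sum_{j\le m}\phi_j^2-m|\le1$, we have $\|Y_{n,1}\|^2=O(n)$ and

$$\max_{m\le n}|D_m-ED_m|\le2+2\|f\|\,\|\hat f_{n,N}-f_n\|=2+O_P(\sqrt{n/N}).$$

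Thus (L) and (D) hold whenever $n\to\infty$ and $n=o(N^2)$. We obtain (1.3), and also (1.1) with $\sigma^2=2\|f\|^2$. For $p=2$ this allows $\ell=o(N)$, whereas [13] takes $\ell=N^\alpha$ with $\alpha<1/6$.

**b) Legendre polynomials.** Let $\mu$ be uniform on $[-1,1]$ and let $f$ be a continuous density on this interval. Then $\sigma_n^2$ has a positive limit (see [13], Theorem 4.1). The classical bounds for Legendre polynomials ([19], Chapter VII) give

$$\sum_{j\le n}\phi_j^2(x)\le Cn\min\big(n,(1-x^2)^{-1/2}\big).$$

Hence $E\|Y_{n,1}\|^4=O(n^2\log n)$. By Theorem 3.2 (ii), both (1.3) and Corollary 3.3 hold when $n\to\infty$ and $n\log n=o(N)$. The range in [13] is $n=N^\alpha$ with $\alpha<1/4$.

**c) The adaptive Neyman test.** To test uniformity on $[0,1]$, take $f=r=1$ and a fixed system with $\int\phi_j=0$. Then $\Gamma_m$ is the identity, and $T_m$ is Neyman's smooth statistic with $m$ components. In the Gaussian model, Fan [8] proposed maximizing the standardized statistic over $m$. Put

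$$\Lambda_n(x)=x\sqrt{2\log\log n}-2\log\log n-\tfrac12\log\log\log n+\tfrac12\log4\pi.$$

The Darling–Erdős theorem [4], applied to the i.i.d. variables $(Z_j^2-1)/\sqrt2$, states that $\Lambda_n(\max_{m\le n}Q_m/\sqrt{2m})$ converges in distribution to the Gumbel law $\exp(-e^{-x})$. In the trigonometric case, the next theorem finds the limit for every cut-off tending to infinity, and also with no cut-off.

**Theorem 4.1.** — *Let the sample be uniform on $[0,1]$, and let $n=n(N)\to\infty$.*

*(i) If $\sum_{j\le m}\phi_j^2\le Km$ for all $m$, and $n\le N^2$, then $\Lambda_n(\max_{m\le n}U_m/\sqrt{2m})$ converges to the Gumbel law.*

*(ii) Let $\phi_{2j-1}=\sqrt2\cos2\pi jx$ and $\phi_{2j}=\sqrt2\sin2\pi jx$. With no restriction on $n$, and even for $n=\infty$,*

$$\Lambda_{\min(n,N^2)}\Big(\sup_{m\le n}\frac{T_m-m}{\sqrt{2m}}\Big)$$

*converges to the Gumbel law.*

*Proof.* — (i) For $n'\le N^2$, (2.3) and (2.6) show that $\max_{m\le n'}(|U_m|+|Q_m|)$ has $L^4$ norm at most $CK\sqrt{n'}$. The part of $[1,n]$ outside the window $[\log n,\,n/\log n]$ is covered by $O(\log\log n)$ blocks $[n'/2,n']$ with $n'\le n$. On that part, the maximum of $(|U_m|+|Q_m|)/\sqrt m$ is therefore $O_P((\log\log n)^{1/4})$. This is negligible beside $\max_{m\le n}Q_m/\sqrt{2m}$, which is equivalent in probability to $\sqrt{2\log\log n}$.

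Inside the window, Corollary 3.4 gives

$$\max|U_m-Q_m|/\sqrt m=O_P\big((\log n)^{-1/84}\big)=o_P\big((\log\log n)^{-1/2}\big).$$

The Darling–Erdős theorem now yields (i).

(ii) Here $|T_m-m-U_m|\le1$, which does not affect the preceding argument. It remains to prove that

$$\sup_{m\ge N^2}|U_m|/\sqrt m=O_P(1).\tag{4.1}$$

Put $m_i=2iN^2$ for $i\ge0$. Apply (2.6) to the functions with indices in $(m_i,m_{i+1}]$. The maximum of $|U_m-U_{m_i}|$ over this block has $L^4$ norm at most $CN$.

For even $m$ we have $U_m=N^{-1}\sum_{k\ne l}h_m(X_k-X_l)$, with differences taken modulo 1 in $[-\frac12,\frac12]$, where

$$h_m(u)=2\sum_{j\le m/2}\cos2\pi ju,\qquad|h_m(u)|\le1/|u|.$$

Fix $\theta\in(0,\frac12)$. With probability at least $1-\theta$, all these differences exceed $\theta N^{-2}$ in absolute value. Call this event $\Omega$. Put

$$\bar h(u)=h_m(u)1_{\{|u|>\theta N^{-2}\}}-c_m,\qquad c_m=-\frac2\pi\sum_{j\le m/2}\frac{\sin(2\pi j\theta N^{-2})}j.$$

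Then $\int\bar h=0$. Also $|c_m|\le C$, since the partial sums of $\sum j^{-1}\sin jx$ are uniformly bounded. Hence $\int\bar h^2\le C_\theta N^2$ and $\int\bar h^4\le C_\theta N^6$, uniformly in $m$. On $\Omega$,

$$U_m=N^{-1}\sum_{k\ne l}\bar h(X_k-X_l)+(N-1)c_m.$$

Expand the fourth power of the last sum. A term has mean zero if some index occurs only once. In every other term, either all four pairs coincide, or there are at most four indices and no pair occurs more than twice. In the latter case, group the factors into two products, each over two distinct pairs. Differences over distinct pairs are independent, so the Cauchy–Schwarz inequality bounds the mean by $(\int\bar h^2)^2$. Therefore

$$E\Big(\sum_{k\ne l}\bar h(X_k-X_l)\Big)^4\le CN^2\int\bar h^4+CN^4\Big(\int\bar h^2\Big)^2\le C_\theta N^8.$$

It follows that $1_\Omega\max_{m_i\le m\le m_{i+1}}|U_m|$ has $L^4$ norm at most $C_\theta N$. Every $m\ge N^2$ in this block satisfies $m\ge(i+1)N^2$. Hence

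$$E\Big[1_\Omega\sup_{m\ge N^2}U_m^4/m^2\Big]\le C_\theta\sum_{i\ge0}(i+1)^{-2}.$$

Since $\theta$ is arbitrary, (4.1) follows. ∎

## 5. BEHAVIOUR UNDER LOCAL ALTERNATIVES

Suppose that we test a density $f^0\in L^2(\mu)$, with coefficients $a_j^0$ and partial sums $f_m^0$, while the true density $f$ varies with $N$. All other notation refers to the true density. León ([13], Theorem 5.1) treats one level and alternatives in a fixed direction. The following result covers all levels up to $n$ and lets the direction vary.

**Theorem 5.1.** — *Assume $s_n>0$, (L), (D), $\|\Gamma_n\|=o(s_n)$ and $N\|f_n-f_n^0\|^2=O(s_n)$. Then there are couplings such that*

$$\max_{m\le n}\Big|N\|\hat f_{m,N}-f_m^0\|^2-\sum_{j\le m}Z_j^2-N\|f_m-f_m^0\|^2\Big|=o_P(s_n).$$

*Proof.* — Use the notation of step a) in the proof of Theorem 3.1, with $\tau=s_n$ and $\delta\to0$. The vector $u=\sqrt{N/s_n}\,(a_j-a_j^0)_{j\le n}$ has bounded norm, and

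$$N\|\hat f_{m,N}-f_m^0\|^2=T_m+N\|f_m-f_m^0\|^2+2s_n\Big\langle P_mu,\sum_k\xi_k\Big\rangle.$$

On $\Omega_n$ we have $\sum\xi_k=\sum\xi_k'+Nv$. Apply (3.3) and Lemma 2.1 with the clock proportional to $(u_j^2)$. This gives

$$\Big\|1_{\Omega_n}\max_m\Big|\Big\langle P_mu,\sum_k\xi_k\Big\rangle\Big|\Big\|_4\le C\|u\|\big(\|\Sigma\|^{1/4}+\delta^2\big)\to0.$$

Since $P(\Omega_n)\to1$, the result follows from (1.3). ∎
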